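# Optimal Differentially Private Release of Graph and Data Spectra

Claude

*Autonomous unpublished manuscript*

## Abstract

The eigenvalues of a graph and the singular values of a data matrix are basic summaries in spectral clustering, principal component analysis, and kernel methods. Releasing them privately is difficult because one individual controls a whole row and column of the underlying matrix, and can move every eigenvalue at once. We determine, up to absolute constants, the minimax error of releasing the entire spectrum. Our results cover singular values under record-level privacy, and adjacency and Laplacian eigenvalues under node-level privacy. They hold in the $\ell_1$, $\ell_2$, and $\ell_\infty$ norms, for both pure and approximate differential privacy. For example, all singular values of $n$ points in a unit ball of any dimension can be released with total $\ell_2$ error $O(\sqrt{\log n/\epsilon})$. The optimal $\ell_1$ error is $\sqrt{n/\epsilon}$ under pure privacy, and approximate privacy improves it to $(n\log(1/\delta)/\epsilon^2)^{1/3}$ whenever this is smaller. Our algorithms run in polynomial time, and our graph lower bounds hold for simple unweighted graphs.

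## 1 Introduction

Many learning methods begin by inspecting a spectrum. Singular values determine how many principal components to keep, kernel eigenvalues govern the effective dimension of a regression problem, and graph eigenvalues describe clustering and mixing. There is accordingly a literature on estimating the *whole* spectrum, with error measured in $\ell_1$ (earth mover's) distance [KV17, CKSV18] or in $\ell_2$ distance [KG00].

When the data points or vertices are people, these summaries call for differential privacy [DMNS06]. For graphs, protecting a person means protecting all edges at a vertex, which is known as *node privacy* [KNRS13]. A person then controls a row and a column of the Gram or adjacency matrix, so no eigenvalue belongs to any one individual. Adding independent noise to each eigenvalue can give total error of the same order as outputting zero. For node-private Laplacian spectra, the closest earlier work [HCYH22] treats a single eigenvalue and concludes in favor of the weaker edge-level notion.

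To our knowledge, the optimal error of releasing the full spectrum was not known in any of these settings. We determine it in all three.

### 1.1 Our Contributions

Our main result (Theorem 3.6) is the following table of minimax expected errors. Each entry is tight up to an absolute constant, and

$$\rho=\min\left\{\sqrt{n/\epsilon},\ \big(n\ln(1/\delta)/\epsilon^2\big)^{1/3}\right\},$$

where the second term is omitted if $\delta=0$.

| Query | $\ell_1$ error | $\ell_2$ error | $\ell_\infty$ error |
|---|---|---|---|
| Singular values of $n$ points in the unit ball | $\rho$ | $\sqrt{\ln n/\epsilon}$ | $\sqrt{1/\epsilon}$ |
| Adjacency eigenvalues, $n$ vertices | $\sqrt n\,\rho$ | $\sqrt{n\ln n/\epsilon}$ | $\sqrt{n/\epsilon}$ |
| Laplacian eigenvalues, $n$ vertices | $n\rho$ | $n/\sqrt\epsilon$ | $n$ |

*Table 1: Minimax errors under the parameter assumptions (1).*

The upper bounds come from two algorithms. The first averages the spectrum over privately chosen blocks of indices. It satisfies pure privacy (Theorem 3.1) and adapts the block size to the local spacing of the spectrum (Theorem 3.2). The main step in its analysis shows that examining all $\log n$ block sizes costs only a constant factor in privacy. The second algorithm perturbs the eigenvalue counting function, and uses interlacing to attain the $n^{1/3}$ rate (Theorems 3.4 and 3.5).

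For the $\ell_1$ lower bounds, we solve an inverse eigenvalue problem. We build simple graphs in which each private vertex records many bits in the spectrum, and the contributions of different vertices add exactly. An accurate spectrum then reveals accurate one-way marginals.

### 1.2 Related Work

**Private spectra.** Wang, Wu, and Wu [WWW13] add Laplace noise to graph eigenvalues under edge privacy. Hawkins et al. [HCYH22] privatize the Laplacian spectrum under edge privacy and its second eigenvalue under node privacy. Work on private spectral approximation of graphs [BBDS12, FLPXZ26] also protects edges.

For data matrices, Dwork et al. [DTTZ14] perturb the covariance matrix. Amin et al. [ADKMV19] use the constant $\ell_1$ sensitivity of its eigenvalues to perturb them directly. When there are $n$ singular values of constant size, direct perturbation gives $\ell_1$ and $\ell_2$ errors of order $n$ and $\sqrt n$ at constant $\epsilon$. Rho, Cummings, and Misra [RCM23] compute the eigenvalues of a one-row-and-column change to a Gram matrix, and we use this formula in Section 4.1.

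**Sorted vectors and adaptive partitions.** Hay et al. [HRMS10] denoise a private sorted vector by isotonic regression. On an evenly spread vector this has the usual cube-root error per entry, which gives totals of order $n^{2/3}$ in $\ell_1$ and $n^{1/6}$ in $\ell_2$. For sorted nonnegative integer vectors with sum $n$, called anonymized histograms, the optimal $\ell_1$ error is of order $\sqrt n$ at constant $\epsilon$ [BDB16, AS18, Sur19, Man22]. Our pure $\ell_1$ upper bound is a real-valued analogue, and Section 7.3 embeds such histograms in a spectrum.

The idea of building a hierarchical partition without paying for its depth comes from PrivTree [ZXX16]. Our scores are computed on overlapping windows and need a different analysis.

**Lower bounds.** We use the fingerprinting method [BUV14, BSU17], with the group privacy argument of Steinke and Ullman [SU16] for the dependence on $\delta$. Our constructions use weighing matrices [GPW74] and two-lifts of signed graphs [BL06].

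## 2 Model and Preliminaries

We define the three queries (Section 2.1), state the property they share (Section 2.2), and collect facts about differential privacy (Section 2.3).

### 2.1 Our Model

Each query returns $n$ numbers in nondecreasing order. We call such a vector *sorted*.

* **Singular values.** The database consists of $n$ points in the unit ball of a Hilbert space, and neighbors differ in one point. The query returns the square roots of the eigenvalues of the Gram matrix. Our upper bounds hold in every dimension, and our lower bounds assume dimension at least $n$.
* **Adjacency and Laplacian eigenvalues.** The database is a simple graph on $[n]$, and neighbors differ only in the edges at one vertex. The query returns the eigenvalues of the adjacency matrix or of the combinatorial Laplacian.

The *minimax $\ell_p$ error* of a query $\lambda$ is $\inf_{\mathcal A}\sup_D\mathbb E\|\mathcal A(D)-\lambda(D)\|_p$, where $\mathcal A$ ranges over $(\epsilon,\delta)$-differentially private algorithms. Sorting the output never increases its error. We assume throughout that

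$$n\ge2,\qquad C_0\frac{\ln n}{n}\le\epsilon\le1,\qquad 0\le\delta\le n^{-2},\tag{1}$$

where $C_0$ is a sufficiently large absolute constant. This forces $n$ to be large. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, which we have not optimized.

### 2.2 Counting Functions

Let $N_\lambda(x)=\#\{i:\lambda_i\le x\}$. For sorted $\lambda,\lambda'$ and almost every $x$, the quantity $|N_\lambda(x)-N_{\lambda'}(x)|$ counts the indices $i$ for which $x$ lies between $\lambda_i$ and $\lambda'_i$. Thus every increasing, continuously differentiable $f$ satisfies

$$\sum_i|f(\lambda_i)-f(\lambda_i')|=\int f'(x)\,|N_\lambda(x)-N_{\lambda'}(x)|\,dx.\tag{2}$$

**Definition 2.1.** A query returning a sorted vector $\lambda$ is *admissible* if $\|\lambda\|_2^2\le n$ always holds, and its values $\lambda,\lambda'$ on any two neighbors satisfy

$$\sup_x|N_\lambda(x)-N_{\lambda'}(x)|\le1,\qquad\int(1+2|x|)\,|N_\lambda(x)-N_{\lambda'}(x)|\,dx\le8.$$

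Let $\phi(x)=x(1+|x|)$, applied entrywise to vectors. By (2), the last condition says that $\phi(\lambda)$ has $\ell_1$ sensitivity at most $8$. The following lemma is proved in Section 4.1.

**Lemma 2.2.** The following queries are admissible:

1. the eigenvalues of a symmetric matrix whose rows have Euclidean norm at most $1$, where neighbors differ in one row and the corresponding column;
2. the singular values;
3. the vector $\nu\in[0,1]^n$ given by $\nu_i=(\mu_i+i)/(2n)$, where $\mu$ is the Laplacian spectrum.

Part 1 covers $A/\sqrt n$ for every adjacency matrix $A$.

### 2.3 Differential Privacy

**Definition 2.3** ([DMNS06]). An algorithm $\mathcal A$ is *$(\epsilon,\delta)$-differentially private* (DP) if $\Pr[\mathcal A(D)\in E]\le e^\epsilon\Pr[\mathcal A(D')\in E]+\delta$ for all neighbors $D,D'$ and all events $E$.

We use the following standard facts [DR14].

* Adding independent Laplace noise of scale $\Delta/\epsilon$ to a query of $\ell_1$ sensitivity $\Delta$ is $(\epsilon,0)$-DP.
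* For $\epsilon\le1$, adding independent Gaussian noise of standard deviation $\Delta\sqrt{2\ln(2/\delta)}/\epsilon$ to a query of $\ell_2$ sensitivity $\Delta$ is $(\epsilon,\delta)$-DP.
* Privacy parameters add under adaptive composition and are preserved by post-processing.
* (Group privacy.) If $D$ and $D'$ are $g$ neighboring steps apart, then $\Pr[\mathcal A(D)\in E]\le e^{g\epsilon}(\Pr[\mathcal A(D')\in E]+g\delta)$.

## 3 Differentially Private Spectrum (DPSpec) Algorithms

This section describes $DPSpec_{block}$ and $DPSpec_{count}$ and states their guarantees. Both take the exact spectrum as input, and neither uses eigenvectors.

### 3.1 DPSpec via Block Averaging: $DPSpec_{block}$

The first algorithm applies to any sorted query $u$ with $\ell_1$ sensitivity at most $\Delta$. Averaging $m$ consecutive entries reduces the noise by a factor of $m$, but introduces bias if those entries are far apart. The algorithm privately looks for large blocks on which $u$ is nearly constant.

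A *dyadic block* is a set $J=\{am+1,\dots,(a+1)m\}$, where $a\ge0$ is an integer and $m$ is a power of two. If $m\ge2$, its center is $c=am+m/2$, and it is *eligible* if $m\le c\le n-m$. The *score* of an eligible block is

$$s_J(u)=\sum_{j=1}^{n-1}w_J(j)(u_{j+1}-u_j),\qquad w_J(j)=\frac{(m-|j-c|)_+^2}{m}.$$

Every weight is at most $m$, and each gap inside $J$ has weight at least $m/4$. Hence

$$\frac m4\Big(\max_{i\in J}u_i-\min_{i\in J}u_i\Big)\le s_J(u)\le m\,(u_{c+m}-u_{c-m+1}).\tag{3}$$

> **Algorithm 1:** $DPSpec_{block}(u,\Delta,\epsilon)$
>
> **Step 1: Choose a partition.** Let $\tau=2^{14}\Delta/\epsilon$ and $q(s)=\frac{31}{32}\big(\tau/\max\{s,\tau\}\big)^4$. Mark every singleton of $[n]$. Mark each eligible block $J$ independently with probability $q(s_J(u))$. The maximal marked blocks partition $[n]$.
>
> **Step 2: Release averages.** For each part $J$, draw an independent Laplace variable $Z_J$ of scale $2\Delta/\epsilon$. Output $\hat u_i=\big(\sum_{j\in J}u_j+Z_J\big)/|J|$ for all $i\in J$.

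The algorithm uses $O(n\log n)$ arithmetic operations. Its accuracy is described by

$$\omega_i(u)=\max_{j\ne i}\min\Big\{|u_j-u_i|,\frac{\tau}{|j-i|}\Big\},\qquad\beta_i=\frac{\tau}{\min\{i,n+1-i\}}.$$

The first quantity is small when many entries are close to $u_i$. The second accounts for the two ends of the vector. Both are at most $\tau$.

**Theorem 3.1.** $DPSpec_{block}$ is $(\epsilon,0)$-differentially private.

**Theorem 3.2.** For every sorted $u$ and every $i$, the output of $DPSpec_{block}$ satisfies

$$\big(\mathbb E|\hat u_i-u_i|^4\big)^{1/4}\lesssim\max\{\omega_i(u),\beta_i\}.$$

**Corollary 3.3.** Let $\lambda$ be admissible. Run $DPSpec_{block}$ on $u=\phi(\lambda)$ with $\Delta=8$, and let $\hat\lambda=\phi^{-1}(\hat u)$. Then

$$\mathbb E\|\hat\lambda-\lambda\|_1\lesssim\sqrt{n/\epsilon},\qquad\mathbb E\|\hat\lambda-\lambda\|_2\lesssim\sqrt{\ln n/\epsilon},\qquad\mathbb E\|\hat\lambda-\lambda\|_\infty\lesssim\sqrt{1/\epsilon}.$$

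If $\lambda$ always lies in $[0,1]^n$, clipping $\hat\lambda$ to this cube gives $\mathbb E\|\hat\lambda-\lambda\|_2\lesssim\sqrt{1/\epsilon}$.

These results are proved in Sections 4 and 5.

### 3.2 DPSpec via Noisy Counts: $DPSpec_{count}$

The second algorithm applies to an admissible query $\lambda$ when $\delta>0$. Given an integer $k\ge1$, the grid points $\pm(k/a-1)$ for $a\in[k]$ delimit $2(k-1)$ cells, which we take to be closed on the left. The two cells on which $1+|x|$ ranges from $k/(a+1)$ to $k/a$ have length $|I|=k/(a(a+1))$. We give them weight $v_I=k/(a+1)$.

> **Algorithm 2:** $DPSpec_{count}(\lambda,\epsilon,\delta)$
>
> **Step 1: Perturb the counting function.** Let $\sigma=4\sqrt{\ln(2/\delta)}/\epsilon$ and $k=\lceil(n/\sigma)^{2/3}\rceil$. For each cell $I$, let $Q_I$ be the average of $N_\lambda$ over $I$. Set $Y_I=Q_I+Z_I$ with independent $Z_I\sim\mathcal N\big(0,\sigma^2/(v_I|I|)\big)$.
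>
> **Step 2: Fit a spectrum.** Find integers $F_I\in\{0,\dots,n\}$, nondecreasing from left to right, that minimize $\sum_I|I|\,|F_I-Y_I|$. Output the sorted vector $\hat\lambda$ of $n$ grid points whose counting function equals $F_I$ on each cell $I$.

Step 2 takes $O(nk)$ operations by dynamic programming. Section 6 proves the following two results.

**Theorem 3.4.** $DPSpec_{count}$ is $(\epsilon,\delta)$-differentially private.

**Theorem 3.5.** The output of $DPSpec_{count}$ satisfies

$$\mathbb E\|\hat\lambda-\lambda\|_1\le36(n\sigma^2)^{1/3}\lesssim\big(n\ln(1/\delta)/\epsilon^2\big)^{1/3}.$$

### 3.3 Optimality and Comparison with One-Dimensional Data

**Theorem 3.6.** Under (1), each of the nine minimax errors is within an absolute constant factor of its entry in Table 1.

The upper bounds follow from Lemma 2.2, Corollary 3.3, and Theorem 3.5. Errors are multiplied by $\sqrt n$ for adjacency eigenvalues and by $2n$ for Laplacian eigenvalues. For the Laplacian in $\ell_\infty$, it suffices to output zero. The lower bounds are proved in Section 7.

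If each individual owned one number in $[0,1]$, the sorted list could be released with $\ell_1$ error $\operatorname{polylog}(n)/\epsilon$ under pure privacy [BSV24]. Theorem 3.6 shows that spectra are polynomially harder. It also separates pure from approximate privacy by a polynomial factor when $\delta$ is inverse polynomial and $\epsilon$ is constant.

**Remark 3.7.** Part 1 of Lemma 2.2 also covers $K/\sqrt n$, where $K$ is the matrix of any symmetric kernel bounded by $1$ in absolute value. The kernel need not be positive semidefinite. Hence the spectrum of the empirical operator $K/n$ can be released with $\ell_2$ error $O(\sqrt{\ln n/(\epsilon n)})$, with no assumption on eigenvalue decay.

## 4 Privacy Guarantees of $DPSpec_{block}$

We first establish the sensitivity bounds of Lemma 2.2, and then prove Theorem 3.1.

### 4.1 Sensitivity of the spectrum

*Proof of Lemma 2.2.* **Part 1.** We have $\|\lambda\|_2^2=\|A\|_F^2\le n$. Write $N_A$ for the counting function of the eigenvalues of $A$. Let neighbors $A,A'$ share the principal submatrix $C$ of order $n-1$. Cauchy interlacing gives $N_A-N_C\in\{0,1\}$, and likewise for $A'$. Thus $|N_A-N_{A'}|\le1$.

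Let $A^0$ be $C$ padded with a zero row and column, so that $N_{A^0}(x)=N_C(x)+\mathbf 1[x\ge0]$. Then $N_A-N_{A^0}$ is nonnegative for $x<0$ and nonpositive for $x\ge0$. Integrating it against the derivative of $|x|+x^2$ gives

$$\int(1+2|x|)\,|N_A-N_{A^0}|\,dx=\big(\|A\|_*-\|A^0\|_*\big)+\big(\|A\|_F^2-\|A^0\|_F^2\big),$$

where $\|\cdot\|_*$ is the nuclear norm.

Let the removed row have diagonal entry $a$ and off-diagonal part $b$, so that $a^2+\|b\|_2^2\le1$. The second difference is $a^2+2\|b\|_2^2\le2$. The only possibly nonzero eigenvalues of $A-A^0$ are $\frac12\big(a\pm\sqrt{a^2+4\|b\|_2^2}\big)$ (see [RCM23, Appendix B]). So the first difference is at most $\|A-A^0\|_*\le2$. The same bounds hold for $A'$, and the triangle inequality gives a total of $8$.

**Part 2.** The Gram matrix has trace at most $n$ and changes in one row and column. This gives the first two conditions. Replacing a point by zero decreases the covariance operator in the positive semidefinite order, so no singular value increases. The sum of the singular values and the sum of their squares each decrease by at most $1$. Hence $\phi(\lambda)$ moves by at most $2$ in $\ell_1$, and by at most $4$ between neighbors.

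**Part 3.** Since $\mu\in[0,n]^n$, we have $\nu\in[0,1]^n$. Delete the changed row and column from two neighboring Laplacians. The resulting matrices differ by a diagonal matrix of norm at most $1$. Interlacing and Weyl's inequality give

$$\mu_i'\le\mu_{i+1}+1\qquad(i<n).\tag{4}$$

Equivalently, $\nu_i'\le\nu_{i+1}$. By symmetry, $|N_\nu-N_{\nu'}|\le1$. The weighted integral is therefore at most $\int_0^1(1+2x)\,dx=2$. ∎

### 4.2 Privacy of the partition

An entry $u_i$ enters scores at every scale. The next lemma shows that its relative influence on the large scores is summable across scales. We write $\partial_i$ for the derivative with respect to $u_i$.

**Lemma 4.1.** For every sorted $u$ and every $i$,

$$\sum_{J:\,s_J(u)\ge\tau}\frac{|\partial_is_J|}{s_J(u)}\le\frac{55}{\tau}.$$

*Proof.* For an eligible block $J$ of size $m$ and center $c$, let

$$h_J=\max_{j\in\{i-1,i\}}(m-|j-c|)_+.$$

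Eligibility gives $w_J(0)=w_J(n)=0$, so $|\partial_is_J|=|w_J(i-1)-w_J(i)|\le2h_J/m$. At most two blocks of each size have $h_J>0$.

Consider the blocks with $h_J>0$ and $s_J\ge\tau$. If there are none, we are done. Otherwise, let $J_0$ be a smallest one, of size $m_0$. We claim that any such block $J$, of size $m$, contributes at most $(8/\tau)\sqrt{m_0/m}$ to the sum.

If $h_J\le4m_0$, its contribution is at most $8m_0/(m\tau)$, as required.

Now suppose $h_J>4m_0$. The support of $w_{J_0}$ lies within distance $2m_0<h_J/2$ of both $i-1$ and $i$. On this support, $w_J\ge h_J^2/(4m)$ and $w_{J_0}\le m_0$. All gaps $u_{j+1}-u_j$ are nonnegative, so

$$s_J\ge\frac{h_J^2}{4mm_0}\,s_{J_0}\ge\frac{h_J^2}{4mm_0}\,\tau.$$

Taking the geometric mean with the bound $s_J\ge\tau$ gives $s_J\ge\tau h_J/(2\sqrt{mm_0})$. The contribution of $J$ is then at most $(4/\tau)\sqrt{m_0/m}$, which proves the claim.

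Summing over sizes gives at most $(16/\tau)\sum_{a\ge0}2^{-a/2}<55/\tau$. ∎

*Proof of Theorem 3.1.* The functions $\ln q$ and $\ln(1-q)$ are continuous, and they are constant on $[0,\tau]$. For $s>\tau$, their derivatives have absolute value at most $124/s$, because $|q'/q|=4/s$ and $q/(1-q)\le31$.

Fix an outcome of all the marks. Its log-probability is a sum of terms $\ln q(s_J)$ and $\ln(1-q(s_J))$. Let $u,u'$ be the values of the query on two neighbors. Every vector on the segment from $u$ to $u'$ is sorted, so Lemma 4.1 applies along the whole segment. Integrating along it, the log-probability changes by at most

$$124\cdot\frac{55}{\tau}\,\|u-u'\|_1\le\frac{6820\,\Delta}{\tau}<\frac\epsilon2.$$

Thus Step 1 is $(\epsilon/2,0)$-DP. For a fixed partition, the vector of block sums has $\ell_1$ sensitivity at most $\Delta$, so Step 2 is $(\epsilon/2,0)$-DP. Composition completes the proof. ∎

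## 5 Accuracy Guarantees of $DPSpec_{block}$

Section 5.1 bounds the error of a single entry. Section 5.2 sums these bounds to obtain Corollary 3.3.

### 5.1 Accuracy of one entry

*Proof of Theorem 3.2.* Let $t=\max\{\omega_i(u),\beta_i\}$ and $M=\tau/t$. Any integer $j$ with $|j-i|<M$ lies in $[n]$, by the definition of $\beta_i$. It also satisfies $|u_j-u_i|\le t$, by the definition of $\omega_i$.

Let $m_*$ be the largest power of two that is at most $\max\{1,M/2\}$, so that $\tau/m_*\le4t$. Consider a dyadic block containing $i$ with size $2\le m\le m_*$. Its indices $c-m+1$ and $c+m$ lie within $3m/2<M$ of $i$. The block is therefore eligible, and (3) bounds its score by $2mt\le\tau$. So it is marked with probability $31/32$.

Let $\hat m$ be the size of the part containing $i$. Independence of the marks gives $\Pr[\hat m\le2^{-a}m_*]\le32^{-a}$, and hence

$$\mathbb E\,\hat m^{-4}\le m_*^{-4}\sum_{a\ge0}(16/32)^a=2m_*^{-4}.$$

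The noise in $\hat u_i$ thus has fourth moment at most $48(2\Delta/\epsilon)^4m_*^{-4}\lesssim t^4$.

It remains to bound the bias, which is the distance from $u_i$ to the true average over its part. If $\hat m\le m_*$, the bias is at most $t$. An eligible block $J\ni i$ of size $m>m_*$ is selected with probability at most $q(s_J)$, and by (3) its bias is at most $4s_J/m$. Since $q(s)s^4\le\tau^4$, the fourth moment of the bias is at most

$$t^4+\sum_{m=2m_*,\,4m_*,\dots}(4\tau/m)^4\lesssim t^4.\qquad∎$$

### 5.2 Closed-form bounds on the total error

We need one deterministic inequality, whose proof is in Appendix A.1.

**Lemma 5.1.** Every sorted $u$ satisfies $\sum_i\omega_i(u)^2\le16\tau(u_n-u_1)$.

*Proof of Corollary 3.3.* Here $\tau\asymp1/\epsilon$, so $\tau\lesssim n$. For real $x,y$,

$$|\phi(x)-\phi(y)|\ge|x-y|\Big(1+\frac{|x|+|y|}{2}\Big).\tag{5}$$

Since $1+|\phi(x)|\le(1+|x|)^2$, this implies

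$$|\hat\lambda_i-\lambda_i|\le2\min\Big\{\frac{|\hat u_i-u_i|}{\sqrt{1+|u_i|}},\ \sqrt{|\hat u_i-u_i|}\Big\}.$$

Write $\omega_i=\omega_i(u)$, and set $V_i=\max\{1+|u_i|,\omega_i\}$ and $\gamma_i=\omega_i/\sqrt{V_i}$. Theorem 3.2 gives

$$\big(\mathbb E|\hat\lambda_i-\lambda_i|^4\big)^{1/4}\lesssim\gamma_i+\sqrt{\beta_i}.\tag{6}$$

For $V=1,2,4,\dots$, let $S_V=\{i:V\le V_i<2V\}$. Each $i\in S_V$ has $|u_i|<2V$ and $\omega_i<2V$, so clipping $u$ to $[-4V,4V]$ does not decrease $\omega_i$. Applying Lemma 5.1 to the clipped vector yields

$$\sum_{i\in S_V}\omega_i^2\le128\tau V,\qquad\text{and so}\qquad\sum_{i\in S_V}\gamma_i^2\le128\tau.\tag{7}$$

Because $\sum_i(1+|u_i|)\le3n$, at most $3n/V$ indices have $1+|u_i|\ge V$. By (7), at most $128\tau/V$ indices of $S_V$ have $\omega_i\ge V$. Thus $|S_V|\lesssim n/V$, and only $O(\ln n)$ of these sets are nonempty. Also, $\gamma_i^2\le\min\{2V,\tau^2/V\}$ on $S_V$.

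Combining these facts with (7), and using Cauchy–Schwarz for the first sum,

$$\sum_i\gamma_i\lesssim\sum_V\sqrt{n\tau/V}\lesssim\sqrt{n\tau},\qquad\sum_i\gamma_i^2\lesssim\tau\ln n,\qquad\sum_i\gamma_i^4\lesssim\tau\sum_V\min\{V,\tau^2/V\}\lesssim\tau^2.$$

Direct summation gives the same three bounds with $\sqrt{\beta_i}$ in place of $\gamma_i$. The first three claims now follow from (6), Jensen's inequality, and $\|\cdot\|_\infty\le\|\cdot\|_4$.

Finally, suppose $\lambda\in[0,1]^n$, so that $u_n-u_1\le2$. By (5), the error of entry $i$ after clipping is at most $\min\{|\hat u_i-u_i|,1\}$. Theorem 3.2 and Lemma 5.1 give

$$\mathbb E\|\hat\lambda-\lambda\|_2^2\lesssim\sum_i\omega_i^2+\sum_i\min\{\beta_i,1\}^2\lesssim\tau.\qquad∎$$

## 6 Privacy and Accuracy Guarantees of $DPSpec_{count}$

The improvement under approximate privacy comes from the uniform bound in Definition 2.1, which turns an $L_1$ bound on the change in the counting function into an $L_2$ bound.

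*Proof of Theorem 3.4.* Let $\xi=N_\lambda-N_{\lambda'}$ for two neighbors. We have $\xi^2\le|\xi|$, and $v_I\le1+|x|$ on $I$. By Jensen's inequality,

$$\sum_Iv_I|I|\,(Q_I-Q_I')^2\le\sum_Iv_I\int_I\xi^2\le\int(1+|x|)\,|\xi|\le8.$$

After multiplying coordinate $I$ by $\sqrt{v_I|I|}$, Step 1 is the Gaussian mechanism for a query of $\ell_2$ sensitivity at most $\sqrt8$. Step 2 is post-processing. ∎

*Proof of Theorem 3.5.* If $\sigma\ge n$, then $k=1$ and $\hat\lambda=0$, so the error is at most $n\le(n\sigma^2)^{1/3}$. Assume $\sigma<n$.

Round each $\lambda_i$ toward zero to the grid, obtaining $\lambda^\circ$. A cell containing $x$ has length at most $2(1+|x|)^2/k$. If $|x|\ge k-1$, the rounding error is at most $|x|\le(1+|x|)^2/k$. Therefore

$$R:=\|\lambda-\lambda^\circ\|_1\le\frac2k\sum_i(1+|\lambda_i|)^2\le\frac{8n}k.$$

Write $\|F\|=\sum_I|I|\,|F_I|$. Let $F^\circ$ list the values of $N_{\lambda^\circ}$ on the cells. It is feasible in Step 2, and $\|F^\circ-Q\|\le R$ by (2). Optimality of $F$ gives

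$$\|\hat\lambda-\lambda^\circ\|_1=\|F-F^\circ\|\le2\|F^\circ-Y\|\le2R+2\|Z\|.$$

The noise satisfies

$$\mathbb E\|Z\|\le\sigma\sum_I\sqrt{|I|/v_I}=2\sigma\sum_{a=1}^{k-1}a^{-1/2}\le4\sigma\sqrt k.$$

The total expected error is at most $24n/k+8\sigma\sqrt k\le36(n\sigma^2)^{1/3}$. ∎

## 7 Lower Bounds

We now complete the proof of Theorem 3.6. After some shared preparation, we treat singular values and adjacency eigenvalues together (Sections 7.2 and 7.3), and then the Laplacian (Section 7.4).

### 7.1 Reductions

**Signed matrices.** Let $B\in\{0,\pm1\}^{a\times b}$ with $2(a+b)\le n$. Its columns, divided by $\sqrt n$ and padded with zero vectors, form a database for the singular value query.

The matrix $B$ also defines a simple graph. Write $B=B_+-B_-$ for its positive and negative parts. Take the bipartite graph with biadjacency matrix

$$\begin{pmatrix}B_+&B_-\\B_-&B_+\end{pmatrix},$$

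and pad it with isolated vertices. Passing to sums and differences of the two halves shows that its positive eigenvalues are the nonzero singular values of $B$ together with those of $|B|=B_++B_-$ [BL06]. Changing a column of $B$ changes the edges at two vertices.

We use families of matrices in which $|B|$ is fixed. By group privacy, an $(\epsilon,\delta)$-DP algorithm for either query is $(2\epsilon,4\delta)$-DP with respect to the columns of $B$. After multiplying by $\sqrt n$ in the singular value case, it estimates a sorted vector $\lambda(B)$. The positive entries of $\lambda(B)$ are the nonzero singular values of $B$ together with a fixed multiset. It therefore suffices to prove the second row of Table 1 for $\lambda(B)$.

**Marginals.** Let $r$ be the power of two in $[\rho,2\rho)$. Let $k$ be the largest power of two with $18kr\le n$, and let $d=k/2$. Since $n^{1/3}\le\rho\le\sqrt{n/\epsilon}$,

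$$kr\asymp n,\qquad\sqrt{\epsilon n}/72\le k\le r^2.$$

In particular, $k$ and $r$ exceed any prescribed constant once $C_0$ is large. The next lemma is the lower bound of [SU16] in the form we need. Appendix A.2 gives a proof.

**Lemma 7.1.** Let $\hat S$ be a $(2\epsilon,4\delta)$-DP estimate of $S=\sum_{\ell=1}^rz_\ell$, where $z_1,\dots,z_r\in\{\pm1\}^d$ and neighbors differ in one $z_\ell$. Then $\mathbb E\|\hat S-S\|_1\gtrsim d\rho$ for some input.

**Testing.** Let $g$ be the power of four in $[1/\epsilon,4/\epsilon)$. Consider a $(2\epsilon,4\delta)$-DP test between two inputs that are at most $g$ steps apart. Group privacy and (1) give

$$\Pr\nolimits_0[\text{output }0]\le e^8\Pr\nolimits_1[\text{output }0]+\tfrac12.$$

So when the input is chosen uniformly from the two, the test errs with probability at least $c_1:=e^{-8}/4$.

### 7.2 Lower bound on the $\ell_1$ error

We first build a public matrix with a prescribed spectrum. Geramita, Pullman, and Wallis [GPW74] proved that for every power of two $m$ and every integer $0\le w\le m$, there is a matrix $W\in\{0,\pm1\}^{m\times m}$ with $WW^\top=wI$. This is called a *weighing matrix* of order $m$ and weight $w$.

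**Lemma 7.2.** For any integers $c_1,\dots,c_k\in[0,kr]$, there is $P\in\{0,\pm1\}^{kr\times3kr}$ with $PP^\top=\operatorname{diag}(c_1,\dots,c_k)\otimes I_r$.

*Proof.* Let $G$ be a weighing matrix of order $k$ and weight $a$. For each $j$, let $W_j$ be one of order $r$ and weight $w_j$. The matrix $Q$ whose $(j,j')$ block is $G_{jj'}W_j$ satisfies $QQ^\top=\operatorname{diag}(aw_j)\otimes I_r$.

Since $k\le r^2$, we can write $c_j=kw_j^{(1)}+\min\{k,r\}\,w_j^{(2)}+w_j^{(3)}$ with all three digits in $\{0,\dots,r\}$. Place the three corresponding matrices $Q$ side by side. ∎

**The construction.** Let $P^+$ and $P^-$ be the matrices of Lemma 7.2 for the integers $r(j-\frac12+\frac18)$ and $r(j-\frac12-\frac18)$, $j\in[k]$. Let $h_1,\dots,h_r$ be the columns of a Hadamard matrix of order $r$. The private inputs are $z_1,\dots,z_r\in\{\pm1\}^k$. The $d$ coordinates with $k/4<j\le3k/4$ are free, and the others are fixed to $1$. Define

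$$B_z=\begin{pmatrix}P^+&P^-&\mathbf 1\otimes h_1&\cdots&\mathbf 1\otimes h_r\\P^+&-P^-&z_1\otimes h_1&\cdots&z_r\otimes h_r\end{pmatrix}.$$

This matrix has $2kr$ rows and at most $7kr$ columns. The matrix $|B_z|$ is fixed, and each $z_\ell$ affects one column.

Let $f_j^\pm=(e_j,\pm e_j)/\sqrt2\in\mathbb R^{2k}$. In the orthonormal basis $f_j^\pm\otimes h_\ell/\sqrt r$,

$$B_zB_z^\top=\bigoplus_{\ell=1}^r2r\,(D+y_\ell y_\ell^\top),\qquad Df_j^\pm=\big(j-\tfrac12\pm\tfrac18\big)f_j^\pm,\qquad y_\ell=\sum_jf_j^{z_{\ell j}}.\tag{8}$$

Thus each individual perturbs a separate copy of $D$. We next show that every free bit can be read from the spectrum of that copy.

**Lemma 7.3.** Let $k/4<j\le3k/4$ and $|t-(j-\frac12)|\le\frac1{16}$. The number of eigenvalues of $D+y_\ell y_\ell^\top$ above $t$ equals the corresponding number for $D$, plus $\mathbf 1[z_{\ell j}=-1]$.

*Proof.* By interlacing, the update adds either zero or one eigenvalue above $t$. We also have $\det(D+y_\ell y_\ell^\top-tI)=\Psi\cdot\det(D-tI)$, where

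$$\Psi=1+\sum_{i=1}^k\frac1{i-\frac12+z_{\ell i}/8-t}.$$

So the count is unchanged if $\Psi>0$, and increases by one if $\Psi<0$.

The term $i=j$ has sign $z_{\ell j}$ and absolute value at least $16/3$. Every other denominator is within $3/16$ of $i-j$, so its reciprocal is within $3/(13(i-j)^2)$ of $1/(i-j)$. Both $j-1$ and $k-j$ lie in $[k/4,3k/4]$, which gives $|\sum_{i\ne j}1/(i-j)|\le\ln3$. The rest of $\Psi$ therefore has absolute value at most $1+\ln3+\pi^2/13<3$. Hence $\Psi$ has the sign of $z_{\ell j}$. ∎

**Decoding.** For each free coordinate $j$, let $K_j=\{\sqrt{2rt}:|t-(j-\frac12)|\le\frac1{16}\}$. These intervals are disjoint, and each has length at least $\frac1{12}\sqrt{r/k}$. By (8) and Lemma 7.3, there is a function $N^0$, independent of $z$, such that

$$N_{\lambda(B_z)}(x)=N^0(x)+S_j/2\qquad\text{for all }x\in K_j.$$

Given a sorted private estimate $\hat\lambda$, let $\hat S_j$ be twice the average of $N_{\hat\lambda}-N^0$ over $K_j$. Equation (2) and Lemma 7.1 show that, for some $z$,

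$$\mathbb E\|\hat\lambda-\lambda(B_z)\|_1\ge\frac1{24}\sqrt{r/k}\;\mathbb E\|\hat S-S\|_1\gtrsim\sqrt{kr}\,\rho\asymp\sqrt n\,\rho.$$

### 7.3 Lower bounds on the $\ell_2$ and $\ell_\infty$ errors

Let $M$ be the largest power of two that is at most $n/4$. We use $M\times M$ matrices $B$ whose columns are taken, with repetition, from a Hadamard matrix of order $M$. A Hadamard column that is used $c$ times contributes the singular value $\sqrt{Mc}$. The matrix $|B|$ is all ones, and its only nonzero singular value is $M$.

We encode $z\in\{0,1\}^J$. For bit $j$, reserve $m_j$ Hadamard columns and use each of them $a_j+z_jb_j$ times. Fill all remaining positions with one further Hadamard column. The parameters are as follows.

* If $\epsilon\ge n^{-1/2}$, take $m_j=1$, $a_j=2jg$, $b_j=g$, and $J=\lfloor\sqrt{M/(6g)}\rfloor\gtrsim n^{1/4}$.
* If $\epsilon<n^{-1/2}$, take $m_j=g/4^j$, $a_j=b_j=4^j$, and $J=\log_4g\asymp\ln n$.

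In both cases $\sum_jm_j(a_j+b_j)\le M/2$, where the second case uses (1). So the filler column has the largest multiplicity. The ranges $[a_j,a_j+b_j]$ are disjoint, and hence bit $j$ controls a fixed set $T_j$ of $m_j$ coordinates of $\lambda(B)$. Flipping the bit changes $m_jb_j=g$ columns, and moves these coordinates by a squared distance

$$w_j=Mm_j\big(\sqrt{a_j+b_j}-\sqrt{a_j}\big)^2\ge\frac{Mg}{4}\cdot\frac{b_j}{a_j+b_j}.$$

In both cases $W:=\sum_jw_j\gtrsim(n/\epsilon)\ln n$.

Draw $z$ uniformly. Decode bit $j$ by choosing the closer of the two candidates on $T_j$. By the testing bound, each bit is wrong with probability at least $e^{-8}/4$. Let $X\le W$ be the sum of $w_j$ over the wrong bits. Then

$$\mathbb E\|\hat\lambda-\lambda(B)\|_2\ge\tfrac12\,\mathbb E\sqrt X\ge\frac{\mathbb EX}{2\sqrt W}\gtrsim\sqrt W\gtrsim\sqrt{n\ln n/\epsilon}.$$

For the $\ell_\infty$ error, take $j=1$ in the first case and $j=J$ in the second. This bit has $m_j=1$ and $w_j\gtrsim n/\epsilon$, so a single coordinate already has expected error $\gtrsim\sqrt{n/\epsilon}$.

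### 7.4 Lower bounds for the Laplacian

**The $\ell_2$ and $\ell_\infty$ errors.** Start from the empty graph and join $g$ of its vertices to all other vertices. This creates at least $g$ Laplacian eigenvalues equal to $n$. The testing bound then gives $\ell_2$ error $\gtrsim n\sqrt g\ge n/\sqrt\epsilon$ and $\ell_\infty$ error $\gtrsim n$.

**The $\ell_1$ error.** Let $G_0$ consist of a clique $U$ on $p=4(d+1)r$ vertices, independent sets $V_1,\dots,V_d$ of size $5r$ each, and isolated vertices. Join $V_j$ to the set $U_j$ of the first $4jr$ vertices of $U$. Since $14dr\le n$, at least $r$ vertices remain isolated. Obtain $G_z$ by joining the $\ell$-th of them to all of $V_j$ whenever $z_{\ell j}=1$.

We first find the spectrum of $G_0$. Let $R_j=V_j\cup\dots\cup V_d\cup(U\setminus U_j)$. The neighbors outside $R_j$ of any vertex of $R_j$ are exactly $U_j$, and the vertices of $V_j$ have no neighbors inside $R_j$. Consider the vectors that are supported on $R_j$, constant on $R_j\setminus V_j$, and sum to zero. They form a space of dimension $5r$, on which the Laplacian acts as multiplication by $4jr$.

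The clique forces $p-1$ eigenvalues to be at least $p$. Counting connected components shows that all remaining eigenvalues are zero. So the eigenvalue $4jr$ occupies an interval $T_j$ of exactly $5r$ indices, and no other eigenvalue is at distance less than $4r$ from it.

In $G_z$, the vertices of $V_j$ are nonadjacent and have identical neighborhoods. Their common degree

$$\theta_j=4jr+(r+S_j)/2\in[4jr,\,4jr+r]$$

is therefore an eigenvalue, and it occupies at least $5r-1$ consecutive indices. Applying (4) $r$ times gives

$$\mu_{i-r}(G_0)-r\le\mu_i(G_z)\le\mu_{i+r}(G_0)+r$$

whenever the indices exist. Thus every index with $\mu_i(G_z)=\theta_j$ lies within $r$ of $T_j$, that is, in a fixed interval of length $7r$. It follows that the middle $3r-2\ge r$ indices of $T_j$ have value $\theta_j$ for every $z$.

Averaging a private estimate $\hat\mu$ over these indices gives an estimate of $\theta_j$, and hence of $S_j$. By Lemma 7.1, for some $z$,

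$$\mathbb E\|\hat\mu-\mu(G_z)\|_1\ge\frac r2\,\mathbb E\|\hat S-S\|_1\gtrsim rd\rho\asymp n\rho.$$

This completes the proof of Theorem 3.6. ∎

## 8 Conclusion

We determined the minimax error of privately releasing singular values, adjacency eigenvalues, and Laplacian eigenvalues in three standard norms. For singular values and adjacency eigenvalues, the $\ell_2$ error of the whole spectrum exceeds the worst-case error of a single value by only a factor of $\sqrt{\log n}$. In $\ell_1$, approximate privacy can give a polynomial improvement over pure privacy, while in the other two norms it gives none.

Our bounds are worst-case over all graphs. If inputs are promised to have maximum degree $D$, part 1 of Lemma 2.2 replaces the factor $\sqrt n$ in the adjacency upper bounds by $\sqrt D$. Our lower bounds use vertices of high degree, and the optimal rates for bounded-degree graphs remain open. We have also not determined the $\ell_p$ rates for $1<p<2$ under approximate privacy.

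## Appendix A: Omitted Proofs

### A.1 Proof of Lemma 5.1

Let $\omega_i^+$ be the maximum defining $\omega_i$, restricted to $j>i$, with $\omega_n^+=0$. By symmetry, it suffices to prove $\sum_i(\omega_i^+)^2\le8\tau(u_n-u_1)$.

Set $i_0=1$. Let $i_b$ be the smallest $j>i_{b-1}$ with $(j-i_{b-1})(u_j-u_{i_{b-1}})\ge\tau$, or $n$ if there is no such $j$. Stop when $i_B=n$, and set $i_{B+1}=n$. Write $t_b=u_{i_b}-u_{i_{b-1}}$. We claim that for $i_{b-1}\le i<i_b$,

$$\omega_i^+\le\min\Big\{\frac{2\tau}{i_b-i},\ t_b+t_{b+1}\Big\}.$$

Fix $j>i$, and consider the first bound. If $j\ge i_b$, then $\tau/(j-i)\le\tau/(i_b-i)$. If $j<i_b$, then $i_b-i\ge2$, and minimality of $i_b$ gives

$$u_j-u_i\le u_{i_b-1}-u_{i_{b-1}}<\frac{\tau}{i_b-1-i_{b-1}}\le\frac{2\tau}{i_b-i}.$$

Now consider the second bound. If $j\le i_{b+1}$, then $u_j-u_i\le t_b+t_{b+1}$. Otherwise $i_{b+1}<n$, so $i_{b+1}$ met the defining inequality. Hence $\tau/(j-i)\le\tau/(i_{b+1}-i_b)\le t_{b+1}$. This proves the claim.

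It follows that

$$\sum_{i_{b-1}\le i<i_b}(\omega_i^+)^2\le\int_0^\infty\min\{2\tau/x,\ t_b+t_{b+1}\}^2\,dx=4\tau(t_b+t_{b+1}).$$

Summing over $b$ and using $\sum_bt_b=u_n-u_1$ finishes the proof. ∎

### A.2 Proof of Lemma 7.1

Let $L=\ln(1/\delta)$, which may be infinite, and let $\Lambda=\min\{L/4,d/100\}$. By (1), $\Lambda\ge2$. Define the positive integers

$$s=\Big\lfloor\frac{\Lambda}{2\epsilon}\Big\rfloor,\qquad m=\Big\lfloor\sqrt{\frac{d}{100\Lambda}}\Big\rfloor.$$

Put $\kappa=n/\rho$. The definition of $\rho$ is equivalent to $\epsilon\rho=\min\{\kappa,\sqrt{\kappa L}\}$. Since $\kappa/144\le d\le\kappa$, we obtain $ms\asymp\rho$ and $ms\le\rho\le r$.

Draw $p$ uniformly from $[-1,1]^d$. Given $p$, draw $y_1,\dots,y_m\in\{\pm1\}^d$ independently, with independent coordinates and mean $p$. Let $\bar y$ be their average. The input consists of $s$ copies of each $y_i$, padded with fixed vectors. Subtract the padding from $\hat S$, divide by $ms$, and clip to obtain $a\in[-1,1]^d$.

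It suffices to show that $\mathbb E\|a-\bar y\|_1>d/6$, since then $\mathbb E\|\hat S-S\|_1\ge msd/6$. Suppose instead that $\mathbb E\|a-\bar y\|_1\le d/6$, and let $T_i=\langle a,y_i-p\rangle$.

**Accuracy forces correlation.** Let $G_j(t)=\mathbb E[a_j\mid p_j=t]$. Differentiating the product distribution gives

$$\mathbb E\Big[a_j\sum_i(y_{ij}-p_j)\ \Big|\ p_j=t\Big]=(1-t^2)G_j'(t).$$

By integration by parts, the average of the right side over $t\in[-1,1]$ is $2\mathbb E[p_ja_j]$. Since $\mathbb E[p_j\bar y_j]=1/3$,

$$\sum_i\mathbb ET_i=2\,\mathbb E\langle p,a\rangle\ge\frac{2d}3-2\,\mathbb E\|a-\bar y\|_1\ge\frac d3.\tag{9}$$

**Privacy limits correlation.** Let $a'$ be computed after replacing $y_i$ by a fresh draw. Given $p$, the vector $a'$ is independent of $y_i$. Hoeffding's inequality therefore gives $\Pr[\langle a',y_i-p\rangle>t]\le e^{-t^2/(2d)}$. The two inputs are at most $s$ steps apart, so group privacy yields

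$$\Pr[T_i>t]\le e^\Lambda\big(e^{-t^2/(2d)}+4s\delta\big).$$

We have $T_i\le2d$. Using the trivial bound for $t\le\sqrt{2d\Lambda}$ and this bound for larger $t$,

$$\mathbb ET_i\le\sqrt{2d\Lambda}+\sqrt{\pi d/2}+8ds\,\delta e^\Lambda.$$

Finally, $\delta e^\Lambda\le\delta^{3/4}\le n^{-3/2}$ and $ms\le n$. Therefore

$$\frac1d\sum_i\mathbb ET_i\le\frac{\sqrt2}{10}+\frac{\sqrt\pi}{20}+\frac8{\sqrt n}<\frac13,$$

which contradicts (9). ∎
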